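\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\hat}{\widehat}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\di}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Err}{\mathcal E_f}
\newcommand{\bal}{\hat\theta_{\mathrm{bal}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The critical exponent of heteroscedastic location estimation\\ for a fixed symmetric noise shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider independent observations $X_i=\theta+\sigma_iZ_i$, where the scales $\sigma_i$ are unknown and the $Z_i$ have a common even density $f$. Louati bounded the error of the empirical median by $n^{-1/2}$ times a trimmed harmonic mean of the scales, that is, a power mean of order $-1$. We ask for which $p$ some estimator can replace it by the smaller power mean of order $-p$. If $f$ is Lipschitz, of bounded variation and positive at the origin, this is possible exactly when $p<p_f$, where $p_f-1$ is the first positive zero of $\gamma\mapsto\int_0^\infty y^{-\gamma}f'(y)\di y$, capped at $1/2$. The lower bound holds even when $f$ is known, and the upper bound is achieved by a parameter-free estimator. Unimodal densities in this class have $p_f=3/2$, but every value in $(1,3/2)$ is taken by an explicit analytic density. For these explicit densities, $m$ observations of scale at most one allow uniformly consistent estimation if and only if $m\gg n^{1-p_f/2}$. Hence every threshold exponent between the Gaussian value $1/4$ and the median's value $1/2$ occurs. Finally, we construct continuous densities, arbitrarily close to the Gaussian one, for which no estimator attains any $p>1$.
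\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

We observe
\[
X_i=\theta+\sigma_iZ_i,\qquad i=1,\dots,n,
\]
where $Z_1,\dots,Z_n$ are independent copies of a random variable $Z$ with an even density $f$. The location $\theta\in\R$ and the scales $\sigma\in(0,\infty)^n$ are unknown. Write $\sigma_{(1)}\le\dots\le\sigma_{(n)}$ for the ordered scales, and consider their trimmed power means
\[
M_{p,j}(\sigma)=\Big(\frac1n\sum_{i=j+1}^n\sigma_{(i)}^{-p}\Big)^{-1/p},
\]
with $M_{p,j}=\infty$ for $j\ge n$. They are non-increasing in $p$. For a failure probability $\delta\in(0,1)$, set $L=\log(e/\delta)$.

Two benchmarks can be written in these terms. If $f$ is continuous and positive at the origin, Theorem~1 of Louati~\cite{louati} shows that, with probability at least $1-\delta$, the error of the empirical median is at most of order $\sqrt{L/n}\,M_{1,j}(\sigma)$, with $j$ of order $\sqrt{nL}$. If the noise is Gaussian and the scales are known, the maximum likelihood estimator has error of order $\sqrt{L/n}\,M_{2,0}(\sigma)$. The lower bound of~\cite{louati} concerns the median alone. It does not say how far an arbitrary estimator that ignores the scales can move from $p=1$ towards $p=2$.

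We call an exponent $p\in[1,2]$ \emph{attainable for $f$} if there is a constant $K$ with the following property. For every $n$ and $\delta$, some estimator $\hat\theta$ satisfies, for all $\theta$ and $\sigma$, with probability at least $1-\delta$,
\begin{equation}
\label{eq:attain}
|\hat\theta-\theta|\le K\sqrt{\frac Ln}\;M_{p,j}(\sigma),
\qquad j=\Big\lfloor Kn\Big(\frac Ln\Big)^{p/2}\Big\rfloor .
\end{equation}
The estimator may depend on $f$. Louati's theorem says that $p=1$ is attainable. Our negative results do not depend on this particular $j$, since they hold for any $j=o(n)$.

Louati's theorem does not require $f$ to be unimodal, and at this level of generality the answer depends on the shape of $f$. Let $\varphi$ be the standard Gaussian density, let $0<a<1/2$, and consider the bimodal density
\begin{equation}
\label{eq:fa}
f_a(x)=\frac{a+x^2}{1+a}\,\varphi(x).
\end{equation}
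Draw the scales independently from the density $(1+a)s^a$ on $(0,1)$. Then $\sigma_iZ_i$ has density
\begin{equation}
\label{eq:identity}
\int_0^1s^{a-1}\Big(a+\frac{x^2}{s^2}\Big)\varphi\Big(\frac xs\Big)\di s
=\Big[s^a\varphi\Big(\frac xs\Big)\Big]_{s=0}^{s=1}=\varphi(x).
\end{equation}
A fraction $h^{1+a}$ of the observations have scale at most $h$, and yet the sample is exactly an i.i.d.\ $\mathcal N(\theta,1)$ sample. The peak produced by the precise observations fills the central dip of the less precise ones. Since $\E\,\sigma_i^{-(1+a)}=\infty$, the bound \eqref{eq:attain} with $p=1+a$ would locate a Gaussian mean to within $o(n^{-1/2})$, which is impossible.

Our goal is to show that this cancellation, together with the obstruction at $p=3/2$ that is already present for Gaussian noise, determines the attainable exponents for every sufficiently regular $f$.

\paragraph{Notations}
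We call $f$ \emph{regular} if it is an even Lipschitz probability density with $f(0)>0$ and $\int|f'|<\infty$. For such $f$ we define the Mellin transform
\[
\Lambda(\gamma)=-\int_0^\infty y^{-\gamma}f'(y)\di y,\qquad 0\le\gamma<1 .
\]
It is continuous on $[0,1)$ and smooth on $(0,1)$, and $\Lambda(0)=f(0)>0$. Let $\gamma_f$ be its smallest zero in $(0,1/2)$, with $\gamma_f=1/2$ if there is none. The \emph{critical exponent} of $f$ is
\[
p_f=1+\gamma_f\in(1,3/2].
\]
Some statements use the simple-zero condition
\begin{equation}
\tag{S}\label{eq:S}
\gamma_f<1/2\quad\text{and}\quad\Lambda'(\gamma_f)\ne0 .
\end{equation}
We denote by $\Err(n,m,\delta)$ the minimax error when at least $m$ scales are at most one. It is the infimum of those $r$ for which some estimator satisfies $\P_{\theta,\sigma}(|\hat\theta-\theta|>r)\le\delta$ for all $\theta$ and all $\sigma$ with $\sigma_{(m)}\le1$. For Gaussian $f$ this is the subset-of-signals model of~\cite{liang}. Finally, $I(g)=\int_{\{g>0\}}g'^2/g$ is the Fisher information of an absolutely continuous density $g$.

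\paragraph{Structure of the paper}
Section~\ref{sec:main} states the upper bound, the matching lower bound and the examples. Section~\ref{sec:discussion} relates them to earlier work. Section~\ref{sec:proofs} contains the proofs.

\section{The attainable exponents: Main results}
\label{sec:main}

\subsection{Upper bound}

A median balances the numbers of observations on its two sides. We ask for approximate balance inside every window centered at the estimate. For $t\in\R$ and $r>0$, let
\[
N_t(r)=\sum_{i=1}^n\ind_{|X_i-t|\le r},\qquad
D_t(r)=\sum_{i=1}^n\operatorname{sign}(X_i-t)\,\ind_{|X_i-t|\le r},
\]
and let $\bal$ be a minimizer of
\[
T(t)=\max_{r:\,N_t(r)\ge1}\frac{|D_t(r)|}{\sqrt{N_t(r)\log\big(en/N_t(r)\big)}} .
\]
The function $T$ is constant on each of the open intervals cut out by the points $(X_i+X_k)/2$, $i\le k$. A minimizer can therefore be selected measurably and in polynomial time. This estimator is a variant of the balance estimators of Compton and Valiant~\cite{cv24,cv25}. It uses neither $f$, nor $p$, nor $\delta$.

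\begin{theorem}
\label{thm:upper}
Let $f$ be regular.
\begin{enumerate}
\item[(a)] Let $1<p<p_f$, or let $p=p_f$ and assume \eqref{eq:S}. There is a constant $K\ge1$, depending only on $f$ and $p$, such that for all $n,\delta,\theta,\sigma$, with probability at least $1-\delta$,
\[
|\bal-\theta|\le K\sqrt{\frac Ln}\,\Big(\frac nm\Big)^{1/p}\sigma_{(m)}
\qquad\text{for all integers } m \text{ with } Kn\Big(\frac Ln\Big)^{p/2}\le m\le n .
\]
\item[(b)] The estimator $\bal$ attains every exponent $p\in[1,p_f)$.
\end{enumerate}
\end{theorem}

The difficulty is that, without unimodality, an observation can push the balance of a window in the wrong direction. For $s,t,r>0$, the expected contribution of an observation of scale $s$ to $D_{\theta-t}(r)$ is, by symmetry of $f$,
\begin{equation}
\label{eq:d}
d(s,t,r)=\P(|sZ|\le t)-\P(|sZ-r|\le t)=\int_{-t/s}^{t/s}\big(f(y)-f(r/s+y)\big)\di y ,
\end{equation}
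and this can be negative. The next lemma shows that a suitable average over $r$ has the right sign for all scales at once.

\begin{lemma}
\label{lem:radius}
Let $f$ and $p$ be as in Theorem~\ref{thm:upper}(a), and let $\gamma=p-1$. There are a positive random variable $R$ and constants $C,c,t_0>0$ such that $\P(R>r)\le Cr^{-\gamma}$ for all $r>0$, and
\[
\E\,d(s,t,R)\ge c\,t\,\ind_{s\le1}\qquad\text{for all } s>0 \text{ and } 0<t\le t_0 .
\]
\end{lemma}

\subsection{Lower bound}

The following bounds apply to all estimators, including those that know $f$.

\begin{theorem}
\label{thm:lower}
Let $f$ be regular.
\begin{enumerate}
\item[(a)] For every $p\ge p_f$, every $K>0$ and every sequence of non-negative integers $j_n=o(n)$,
\begin{equation}
\label{eq:fail}
\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{\theta,\sigma}\
\P_{\theta,\sigma}\Big(|\hat\theta-\theta|>\frac K{\sqrt n}\,M_{p,j_n}(\sigma)\Big)\ge\frac12 .
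\end{equation}
\item[(b)] There is a constant $c>0$, depending only on $f$, such that for $\delta\le1/10$ and $4L\le m\le n$,
\[
\Err(n,m,\delta)\ge c\,\sqrt{\frac Ln}\,\Big(\frac nm\Big)^{1/p_f}.
\]
\end{enumerate}
\end{theorem}

The proof extends \eqref{eq:identity}. A scale density that behaves like $s^\gamma$ near zero creates a cusp $|x|^\gamma$ in the density of the errors, with a coefficient proportional to $\Lambda(\gamma)$. The cusp carries finite information if this coefficient vanishes or if $\gamma>1/2$. These two cases account for the two parts of the definition of $\gamma_f$.

\begin{lemma}
\label{lem:fisher}
Let $f$ be regular and $\gamma\in(0,1)$. Let $S_\gamma$ be independent of $Z$, with density proportional to $s^\gamma(1-s)^2$ on $(0,1)$, and let $g_\gamma$ be the density of $S_\gamma Z$. Then $g_\gamma$ is bounded and absolutely continuous. Moreover, for constants $x_0,c,C>0$ depending only on $f$:
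\begin{enumerate}
\item[(i)] $g_\gamma\ge c$ on $[-x_0,x_0]$, and $\int x^2g_\gamma'(x)^2/g_\gamma(x)\di x\le48$;
\item[(ii)] if $\Lambda(\gamma)=0$, then $I(g_\gamma)<\infty$;
\item[(iii)] if $1/2<\gamma\le3/4$, then $I(g_\gamma)\le C/(2\gamma-1)$.
\end{enumerate}
\end{lemma}

The two theorems combine as follows.

\begin{corollary}
\label{cor:main}
Let $f$ be regular. An exponent $p\in[1,2]$ is attainable for $f$ if and only if $p<p_f$.

Assume in addition \eqref{eq:S}. There are constants $c,K>0$, depending only on $f$, such that for $\delta\le1/10$ and $Kn(L/n)^{p_f/2}\le m\le n$,
\[
c\,\sqrt{\frac Ln}\,\Big(\frac nm\Big)^{1/p_f}\le\Err(n,m,\delta)\le K\sqrt{\frac Ln}\,\Big(\frac nm\Big)^{1/p_f}.
\]
Moreover, for fixed $\delta\le1/10$, we have $\Err(n,m_n,\delta)\to0$ if and only if $m_n/n^{1-p_f/2}\to\infty$.
\end{corollary}

\subsection{Examples}

\begin{proposition}
\label{prop:examples}
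\leavevmode
\begin{enumerate}
\item[(a)] If $f$ is regular and unimodal, then $p_f=3/2$.
\item[(b)] For $0<a<1/2$, the density $f_a$ in \eqref{eq:fa} satisfies \eqref{eq:S} and has critical exponent $1+a$.
\item[(c)] The density of $\frac12\mathcal N(-b,1)+\frac12\mathcal N(b,1)$ satisfies \eqref{eq:S} for all large $b$, and its critical exponent tends to $1$ as $b\to\infty$.
\end{enumerate}
\end{proposition}

Thus the exponent $1$ can be improved for each regular density, but no larger exponent works for all of them. If $f$ is only assumed continuous, which is enough for Louati's theorem, then a single density can rule out every larger exponent.

\begin{theorem}
\label{thm:continuous}
For every $\lambda\in(0,1)$, there is an even continuous density $f$ with $(1-\lambda)\varphi\le f\le\varphi/(1-\lambda)$ such that \eqref{eq:fail} holds for all $p>1$, $K>0$ and $j_n=o(n)$. Moreover, for some $c>0$ depending only on $\lambda$, all $\delta\le1/10$ and all $4L\le m\le n$,
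\[
\Err(n,m,\delta)\ge\frac{c\,\sqrt{nL}}{m\,\log^2(en/m)} .
\]
\end{theorem}

By~\cite{louati}, the median has error $O(\sqrt{nL}/m)$ once $m$ exceeds a large multiple of $\sqrt{nL}$. In that range it is therefore minimax for this fixed and known density, up to a factor of order $\log^2(en/m)$.

\section{Discussion and prior work}
\label{sec:discussion}

\paragraph{Prior work}
Bounds on the heteroscedastic median in terms of $\sum_i\sigma_i^{-1}$ were obtained by Xia~\cite{xia}, by Devroye, Lattanzi, Lugosi and Zhivotovskiy~\cite{devroye}, and by Louati~\cite{louati}. Estimators that improve on the median by using short or densely populated intervals were studied in~\cite{chierichetti} for Gaussian noise and in~\cite{pensia,devroye} for symmetric unimodal noise.

In the Gaussian subset-of-signals model, the lower bounds of Liang and Yuan~\cite{liang} and the upper bounds of Compton and Valiant~\cite{cv24} give the rate $(n/m^4)^{1/6}$ for $m\ge n^{1/4}$, up to logarithmic factors. This equals $n^{-1/2}(n/m)^{2/3}$, which corresponds to $p_f=3/2$. Han, Shetty and Shkrob~\cite{han} recover this rate for Gaussian noise from an instance-dependent bound on an empirical Bayes estimator.

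For i.i.d.\ data, Compton and Valiant~\cite{cv25} and Wang and Gao~\cite{wang} adapt to an unknown symmetric density under shape constraints that imply unimodality. The paper~\cite{cv25} also constructs symmetric densities, depending on $n$, for which the two-point testing rate cannot be attained.

\paragraph{Ideas taken from earlier work}
Estimating a center by minimizing an empirical measure of asymmetry goes back at least to Schuster and Narvarte~\cite{schuster}. Testing balance in windows of all widths is the idea of~\cite{cv24,cv25}, and calibrating each window by a logarithm of its relative size is standard in multiscale testing~\cite{duembgen}. Drawing the scales at random to obtain a lower bound is the method of~\cite{liang}. Our proof of Theorem~\ref{thm:lower}(b) in the case $p_f=3/2$ adapts their two-scale prior. Identity \eqref{eq:identity} is an instance of the Khinchine-type representation of Olshen and Savage~\cite{olshen}. The first step in the proof of Lemma~\ref{lem:radius} is in the spirit of the Poincar\'e--P\'olya theorem, by which a polynomial that is positive on $[0,\infty)$ acquires positive coefficients when multiplied by a high power of $1+x$.

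\paragraph{Comparison with previous results}
For a fixed symmetric density that is not unimodal, the best general guarantee we know of is that of the median. Theorem~\ref{thm:upper} improves its exponent for every regular density, with no additional logarithmic factor. Theorem~\ref{thm:lower} exceeds the Gaussian lower bound $(n/m^4)^{1/6}$ by a power of $n/m$ whenever $p_f<3/2$. To our knowledge, this dependence of the exponent on the shape was not known.

For example, take $f=f_{1/4}$ and fix $\delta\le1/10$. The median guarantees an error of order $n^{1/2}/m$ for $m\gg n^{1/2}$. The Gaussian theory would suggest $n^{1/6}/m^{2/3}$ for $m\gg n^{1/4}$. The actual minimax rate is $n^{3/10}/m^{4/5}$ for $m\gg n^{3/8}$.

\paragraph{Limits of the results}
Our constants depend on $f$ and $p$ and are not optimized. When \eqref{eq:S} fails, in particular for unimodal noise, we bound $\Err$ from above with every exponent $p<p_f$ and from below with $p_f$, but we do not obtain its exact order. For Gaussian noise, the upper bound of~\cite{cv24} reaches the endpoint up to logarithms. We also do not determine the order of $\Err$ below the threshold $n^{1-p_f/2}$, where we only have a lower bound.

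\section{Proofs}
\label{sec:proofs}

\paragraph{Conventions}
The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $f$ and $p$. In the analysis of $\bal$ we take $\theta=0$. This loses no generality, because the set of minimizers of $T$ is translation equivariant and the argument applies to every minimizer. Two auxiliary results, Lemmas~\ref{lem:deviation} and~\ref{lem:twopoint}, are stated and proved in Section~\ref{sec:elementary}.

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}[Proof of (a)]
If some integer $m\le n$ satisfies $m\ge n(L/n)^{p/2}$, then $L\le m\le n$. We may therefore assume $L\le n$ and consider only $m\ge L$.

Let $\gamma=p-1<1/2$, and fix $\beta\in(\gamma,1/2)$. By Lemma~\ref{lem:deviation}, with probability at least $1-\delta$ the error $t=|\bal|$ is either zero or satisfies
\begin{equation}
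\label{eq:good}
\Big|\sum_{i=1}^nd(\sigma_i,t,r)\Big|\le C\sqrt{nL}\;u(r)^\beta\qquad\text{for all } r>0,
\end{equation}
where
\begin{equation}
\label{eq:u}
u(r)=\frac1n\max\Big\{L,\ \sum_{i=1}^n\min\Big(1,\frac{2\|f\|_\infty r}{\sigma_i}\Big)\Big\}\le1 .
\end{equation}
Fix a sample for which $t>0$ and \eqref{eq:good} holds. Take $R$ and $t_0$ from Lemma~\ref{lem:radius}. Expectations below are over $R$ only.

\emph{Choice of a scale.} Let $\nu(s)=\#\{i:\sigma_i\le s\}$ and $h_0=\max(t/t_0,\sigma_{(m)})$. Choose $h$ to maximize $\nu(s)/s^p$ over $s\ge h_0$. The maximum is attained, at $h_0$ or at one of the $\sigma_i$. Put $k=\nu(h)\ge m$ and $x=(k/n)^{1/p}\le1$. Comparing $h$ with $h_0$ gives
\begin{equation}
\label{eq:hx}
\frac hx\le h_0\Big(\frac nm\Big)^{1/p}.
\end{equation}
For $i>k$ we have $\sigma_{(i)}>h$, so $i\le\nu(\sigma_{(i)})\le k(\sigma_{(i)}/h)^p$. Hence
\[
\sum_{i>k}\frac h{\sigma_{(i)}}\le k^{1/p}\sum_{i=1}^ni^{-1/p}\le\frac p{p-1}\,nx .
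\]
Since $L\le k=nx^p\le nx$, it follows that $u(hr)\le\min\{1,Cx(1+r)\}$ for all $r>0$.

\emph{Averaging over the radius.} The tail bound on $R$ gives $\P(u(hR)>y)\le C(x/y)^\gamma$ for $y\in(0,1)$. As $\beta>\gamma$,
\[
\E\,u(hR)^\beta\le C\int_0^1\beta y^{\beta-1}(x/y)^\gamma\di y\le Cx^\gamma .
\]
On the other hand, $d(\sigma_i,t,hR)=d(\sigma_i/h,t/h,R)$ and $t/h\le t_0$. Lemma~\ref{lem:radius} therefore gives
\[
\sum_{i=1}^n\E\,d(\sigma_i,t,hR)\ge c\,\frac th\,k=c\,\frac th\,nx^{1+\gamma}.
\]
Take $r=hR$ in \eqref{eq:good} and average. We obtain $t\le C\sqrt{L/n}\,h/x$. By \eqref{eq:hx}, for a constant $C_1=C_1(f,p)$,
\begin{equation}
\label{eq:self}
t\le C_1\sqrt{\frac Ln}\,\Big(\frac nm\Big)^{1/p}\max\Big(\frac t{t_0},\sigma_{(m)}\Big).
\end{equation}
Let $K=\max\{1,C_1,(2C_1/t_0)^p\}$. If $m\ge Kn(L/n)^{p/2}$, the factor in front of the maximum in \eqref{eq:self} is at most $t_0/2$. Since $t>0$, the maximum must then equal $\sigma_{(m)}$. The event \eqref{eq:good} does not depend on $m$, so (a) follows.
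\end{proof}

\begin{proof}[Proof of (b)]
Choose $p'\in(p,p_f)$, let $K'$ be the constant of (a) for $p'$, and set $K=K'(1-p/p')^{-1/p}$. Let $j$ be as in \eqref{eq:attain}. If $j\ge n$ there is nothing to prove. Otherwise $L<n$, and every $i>j$ satisfies $i\ge K'n(L/n)^{p'/2}$. On the event of (a), for all $j<i\le n$,
\[
|\bal|^p\,\sigma_{(i)}^{-p}\le\big(K'\sqrt{L/n}\big)^p\,(n/i)^{p/p'} .
\]
Sum over $i$ and use $\frac1n\sum_{i=1}^n(n/i)^{p/p'}\le(1-p/p')^{-1}$. This gives \eqref{eq:attain}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
We apply Lemma~\ref{lem:twopoint}, which turns a scale distribution with finite Fisher information into lower bounds of both kinds.

\emph{The case $\gamma_f<1/2$.} Take $S=S_{\gamma_f}$. By Lemma~\ref{lem:fisher}(ii), $I(g_{\gamma_f})<\infty$. For $p\ge1+\gamma_f$ we have $\E S^{-p}=\infty$, so Lemma~\ref{lem:twopoint}(a) gives (a). For $h\le1$,
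\[
\int_0^hs^{\gamma_f}(1-s)^2\di s=h^{p_f}\int_0^1y^{\gamma_f}(1-hy)^2\di y\ge h^{p_f}\int_0^1y^{\gamma_f}(1-y)^2\di y .
\]
Thus $\P(S\le h)\ge\min(1,h^{p_f})$ for all $h>0$. Lemma~\ref{lem:twopoint}(b) with $h=(2m/n)^{1/p_f}$ gives (b).

\emph{The case $\gamma_f=1/2$, part (a).} Take $S=S_{1/2+\eta}$ with $0<\eta\le1/4$. Its density is at least $\frac34s^{1/2+\eta}$ on $(0,1/2)$, so $\E S^{-3/2}\ge1/(2\eta)$. For $p\ge3/2$, Jensen's inequality and Lemma~\ref{lem:fisher}(iii) give
\[
\sqrt{I(g_{1/2+\eta})}\;(\E S^{-p})^{-1/p}\le C\eta^{-1/2}(2\eta)^{2/3}.
\]
The right-hand side tends to zero with $\eta$. Apply Lemma~\ref{lem:twopoint}(a) for each fixed $\eta$, and then let $\eta\to0$.

\emph{The case $\gamma_f=1/2$, part (b).} Let $g=g_{3/4}$, so that $I(g)<\infty$. If $m>n/4$, apply Lemma~\ref{lem:twopoint}(b) with $S=S_{3/4}$ and $h=1$.

Otherwise set $\eps=2m/n\le1/2$ and $h=\eps^{2/3}$. Let the law of $S$ be the mixture of the laws of $S_{3/4}$ and $hS_{3/4}$, with weights $1-\eps$ and $\eps$. Then $\P(S\le h)\ge2m/n$. The density of $SZ$ is $\bar g=(1-\eps)g+\eps\tilde g$, where $\tilde g=h^{-1}g(\cdot/h)$, and
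\[
I(\bar g)\le2I(g)+2\eps^2\int\frac{\tilde g'^2}{\bar g}.
\]
We bound the last term with Lemma~\ref{lem:fisher}(i). On $[-x_0,x_0]$ we have $\bar g\ge c/2$, while
\[
\eps^2\int\tilde g'^2=\eps^2h^{-3}\int g'^2\le\|g\|_\infty I(g).
\]
Outside this interval we use $\bar g\ge\eps\tilde g$ and scale invariance:
\[
\eps^2\int_{|x|>x_0}\frac{\tilde g'^2}{\bar g}\le\frac1{x_0^2}\int\frac{x^2\tilde g'^2}{\tilde g}=\frac1{x_0^2}\int\frac{x^2g'^2}{g}\le\frac{48}{x_0^2}.
\]
Hence $I(\bar g)\le C$, and Lemma~\ref{lem:twopoint}(b) completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:continuous}}

\begin{proof}
Let $W$ satisfy $\P(W=e^{-k})=1/(k(k+1))$ for $k\ge1$, and define
\[
f(x)=\frac{\varphi(x)-\lambda\,\E\,\varphi(x/W)}{A},\qquad A=1-\lambda\,\E W\in[1-\lambda,1].
\]
This function is even, is continuous by dominated convergence, and has integral one. Since $0\le\varphi(x/W)\le\varphi(x)$, it lies between $(1-\lambda)\varphi$ and $\varphi/(1-\lambda)$.

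Let $\Pi_k$ be a product of $k$ independent copies of $W$, with $\Pi_0=1$. Define the law of $S$ by
\[
\P(S\in B)=A\sum_{k\ge0}\lambda^k\,\E\big[\Pi_k\ind_{\Pi_k\in B}\big].
\]
Its total mass is $A\sum_k(\lambda\,\E W)^k=1$. The density of $SZ$ is a telescoping series:
\[
A\sum_{k\ge0}\lambda^k\,\E f(x/\Pi_k)=\sum_{k\ge0}\Big(\lambda^k\,\E\,\varphi(x/\Pi_k)-\lambda^{k+1}\,\E\,\varphi(x/\Pi_{k+1})\Big)=\varphi(x).
\]
Its Fisher information is therefore one.

The term involving $\Pi_1$ shows that $\P(S=e^{-k})\ge A\lambda e^{-k}/(k(k+1))$ for all $k\ge1$. Hence $\E S^{-p}=\infty$ for every $p>1$, and Lemma~\ref{lem:twopoint}(a) gives \eqref{eq:fail}.

For $h\le1$, the choice $k=\lfloor\log(1/h)\rfloor+1$ gives
\[
\P(S\le h)\ge\frac{A\lambda}{2e}\,\frac h{\log^2(e/h)} .
\]
Take $h=\frac{4e}{A\lambda}\,\frac mn\log^2(en/m)$. If $h\ge1$, then $\P(S\le h)=1$. Otherwise, since $h\ge m/n$, the last display gives $\P(S\le h)\ge2m/n$. We conclude by Lemma~\ref{lem:twopoint}(b).
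\end{proof}

\subsection{Proof of Lemma \ref{lem:radius}}

\begin{proof}
\emph{Step 1: a positivity principle.} Let $\kappa$ be bounded and integrable on $(0,\infty)$, let $\eta\in(0,1)$, and suppose that
\begin{equation}
\label{eq:positive}
\int_0^\infty z^{-\zeta}\kappa(z)\di z>0\qquad\text{for all }\zeta\in[0,\eta].
\end{equation}
We claim that, for small enough $\eps>0$, the function $v(x)=(1+x^\eps)^{-\eta/\eps}$ satisfies
\begin{equation}
\label{eq:principle}
\int_0^\infty v(sz)\kappa(z)\di z\ge c_1\min(1,1/s)\qquad\text{for all } s>0,
\end{equation}
with some $c_1>0$. Put $w=s^\eps/(1+s^\eps)\in(0,1)$. Then
\[
\frac{v(sz)}{v(s)}=(1-w+wz^\eps)^{-\eta/\eps}.
\]
For fixed $z$, the right-hand side tends to $z^{-w\eta}$ as $\eps\to0$, uniformly in $w\in[0,1]$. Both it and its limit are at most $\max(1,z^{-\eta})$. By dominated convergence,
\[
\int_0^\infty\sup_{w\in[0,1]}\Big|(1-w+wz^\eps)^{-\eta/\eps}-z^{-w\eta}\Big|\,|\kappa(z)|\di z\longrightarrow0 .
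\]
The integral in \eqref{eq:positive} is continuous in $\zeta$, so it has a positive minimum on $[0,\eta]$. Hence, for a fixed small $\eps$, the left-hand side of \eqref{eq:principle} is at least a positive constant times $v(s)$. Since $v(s)\ge2^{-\eta/\eps}\min(1,1/s)$, the claim follows.

Note that $v$ is the survival function of a positive random variable, and that $v(x)\le x^{-\eta}$.

\emph{Step 2: construction of $R$.} For a positive random variable $R$, set
\[
H(s)=f(0)-\E f(R/s)=-\int_0^\infty\P(R>sy)f'(y)\di y .
\]
We construct $R$ with the required tail and with
\begin{equation}
\label{eq:H}
H(s)\ge c_1\min(1,1/s)\qquad\text{for all } s>0 .
\end{equation}
If $\gamma<\gamma_f$, apply Step 1 with $\kappa=-f'$ and $\eta=\gamma$, and let $R$ have survival function $v$.

Suppose now that $\gamma=\gamma_f$ and that \eqref{eq:S} holds. Define
\[
\kappa(z)=-\gamma z^{\gamma-1}\int_z^\infty y^{-\gamma}f'(y)\di y=\gamma z^{\gamma-1}\int_0^zy^{-\gamma}f'(y)\di y ,
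\]
where the two expressions agree because $\Lambda(\gamma)=0$. The first shows that $\int_0^\infty|\kappa|\le\int_0^\infty|f'|$, and the second that $\kappa$ is bounded. For $0\le\zeta<\gamma$, Fubini's theorem gives
\[
\int_0^\infty z^{-\zeta}\kappa(z)\di z=\frac{\gamma\,\Lambda(\zeta)}{\gamma-\zeta}>0 .
\]
The left-hand side is continuous on $[0,1)$. Its value at $\zeta=\gamma$ is therefore $-\gamma\Lambda'(\gamma)$, which is non-negative, and non-zero by \eqref{eq:S}. So \eqref{eq:positive} holds for some $\eta\in(\gamma,1)$.

Let $R'$ have the survival function $v$ given by Step 1. Let $V$ be independent of $R'$, with density $\gamma y^{\gamma-1}$ on $(0,1)$, and set $R=R'/V$. Then $\P(R>r)\le r^{-\gamma}\,\E(R')^\gamma$, and this moment is finite because $\eta>\gamma$. Moreover,
\[
\P(R>sy)=\E\,v(syV)=\gamma y^{-\gamma}\int_0^yz^{\gamma-1}v(sz)\di z .
\]
By Fubini's theorem, $H(s)=\int_0^\infty v(sz)\kappa(z)\di z$. Thus \eqref{eq:H} follows from \eqref{eq:principle}.

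\emph{Step 3: finite shifts.} Let $\ell$ be the Lipschitz constant of $f$, and let $\tau=\min\{1,c_1/(2\ell)\}$. We will choose $t_0\le\tau$. By \eqref{eq:d},
\[
\E\,d(s,t,R)\ge\frac{2t}s\Big(H(s)-\frac{\ell t}s\Big).
\]
If $t\le\tau\min(1,s)$, then \eqref{eq:H} gives $\E\,d(s,t,R)\ge c_1(t/s)\min(1,1/s)\ge c_1t\,\ind_{s\le1}$.

Otherwise, since $t\le t_0\le\tau$, we have $s<t/\tau$. Taking $R$ independent of $Z$ in \eqref{eq:d}, we obtain
\[
\E\,d(s,t,R)\ge\P(|Z|\le\tau)-\P\big(R\le t_0(1+|Z|/\tau)\big).
\]
The first term is positive. The second tends to zero with $t_0$, because $R>0$ almost surely. For small enough $t_0$ the difference is at least $\frac12\P(|Z|\le\tau)$. As $t\le1$, this completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:fisher}}

\begin{proof}
The density of $S_\gamma$ is $\pi(s)=b_\gamma s^\gamma(1-s)^2\ind_{s<1}$, where $b_\gamma=\frac12(\gamma+1)(\gamma+2)(\gamma+3)\in[3,12]$. Write $g=g_\gamma$. Since $\int\pi(s)s^{-1}\di s<\infty$ and $f'$ is integrable, $g$ is bounded and absolutely continuous, with
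\begin{equation}
\label{eq:g}
g(x)=\int_0^1\frac{\pi(s)}s\,f\Big(\frac xs\Big)\di s,\qquad
g'(x)=\int_0^1\frac{\pi(s)}{s^2}\,f'\Big(\frac xs\Big)\di s\quad\text{a.e.}
\end{equation}

(i) Choose $x_0\le1$ such that $f\ge f(0)/2$ on $[-2x_0,2x_0]$. For $|x|\le x_0$,
\[
g(x)\ge\frac{f(0)}2\int_{1/2}^13s(1-s)^2\di s .
\]
For $x>0$, a change of variables gives $g(x)=\int_0^\infty\pi(x/y)f(y)y^{-1}\di y$. The function $\pi$ is continuously differentiable on $(0,\infty)$, and $s\pi'(s)$ is bounded and vanishes for $s\ge1$. We may thus differentiate under the integral:
\[
xg'(x)=\int_0^\infty\frac xy\,\pi'\Big(\frac xy\Big)\frac{f(y)}y\di y .
\]
On $(0,1)$ we have $s^2\pi'(s)^2/\pi(s)=b_\gamma s^\gamma\big(\gamma(1-s)-2s\big)^2\le48$. By the Cauchy--Schwarz inequality,
\[
x^2g'(x)^2\le48\,g(x)\int_x^\infty\frac{f(y)}y\di y .
\]
Since $\int_0^\infty\int_x^\infty f(y)y^{-1}\di y\di x=1/2$ and $g$ is even, this proves (i). In particular,
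\begin{equation}
\label{eq:local}
I(g)\le\frac{48}{x_0^2}+\frac2c\int_0^{x_0}g'(x)^2\di x .
\end{equation}

(ii) and (iii). For $x>0$, the substitution $y=x/s$ gives
\[
\int_0^\infty s^{\gamma-2}f'(x/s)\di s=-\Lambda(\gamma)\,x^{\gamma-1}.
\]
Also $|\pi(s)-b_\gamma s^\gamma|$ is at most $2b_\gamma s^{\gamma+1}$ for $s\le1$, and equals $b_\gamma s^\gamma$ for $s>1$. Comparing with \eqref{eq:g}, we find that for almost every $x>0$,
\[
\big|g'(x)+b_\gamma\Lambda(\gamma)\,x^{\gamma-1}\big|\le12\,\|f'\|_\infty\Big(\frac2\gamma+\frac1{1-\gamma}\Big).
\]
If $\Lambda(\gamma)=0$, then $g'$ is bounded, and \eqref{eq:local} gives (ii). If $1/2<\gamma\le3/4$, then $|g'(x)|\le Cx^{\gamma-1}$ on $(0,1]$, with $C$ depending only on $f$, and \eqref{eq:local} gives (iii).
\end{proof}

\subsection{Elementary lemmas and proofs}
\label{sec:elementary}

\begin{lemma}
\label{lem:deviation}
Let $f$ be a bounded even density, $\theta=0$, $L\le n$ and $\beta\in(0,1/2)$. Define $u$ by \eqref{eq:u}. With probability at least $1-\delta$, the error $t=|\bal|$ is zero or satisfies \eqref{eq:good}, with a constant depending only on $\beta$.
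\end{lemma}

\begin{proof}
In this proof $C$ is absolute and $C_\beta$ depends only on $\beta$. Recall that $L\ge1$. The inequalities of Hoeffding and Bernstein used below can be found in~\cite{blm}.

\emph{Balance at the true center.} Order the observations by absolute value. Their signs are independent and uniform, so $D_0(r)=Y_{N_0(r)}$ for a simple random walk $(Y_k)$. For each integer $q\ge0$, the maximal form of Hoeffding's inequality gives
\[
\P\Big(\max_{k\le n2^{-q}}Y_k^2\ge2n2^{-q}(L+q+2)\Big)\le2e^{-L-q-2}.
\]
These probabilities sum to less than $e^{-L}/2$. If none of the events occurs, then for $n2^{-q-1}<k\le n2^{-q}$,
\[
Y_k^2\le4k(L+q+2)\le12\,kL\log(en/k).
\]
Consequently,
\begin{equation}
\label{eq:T}
T(\bal)\le T(0)\le\sqrt{12L}.
\end{equation}

\emph{Counts in all intervals.} For a Borel set $B$, let $N(B)=\#\{i:X_i\in B\}$, $\mu(B)=\E N(B)$ and $u_B=\max(L,\mu(B))/n$. The measure $\mu$ has no atoms. Hence there are nested partitions of $\R$ into intervals, called cells, such that level $q$ consists of $2^q$ cells of mass $n2^{-q}$.

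Let $J\ge0$ be the largest integer with $n2^{-J}\ge L$. By Bernstein's inequality, $|N(Q)-\mu(Q)|\le\sqrt{2\mu(Q)y}+y$ except with probability $2e^{-y}$. Apply this with $y=L+2q+3$ to each cell $Q$ of level $q\le J$. The total failure probability is less than $e^{-L}/2$. Since $L\le\mu(Q)$, on the complementary event all these cells satisfy
\[
|N(Q)-\mu(Q)|\le e_q,\qquad e_q=7(q+1)2^{-q/2}\sqrt{nL}.
\]

Let $B$ be an interval, and let $q_0$ be the least integer with $2^{-q_0}\le u_B$. Among the cells of level at most $J$ contained in $B$, consider the maximal ones. They are disjoint, their levels are at least $q_0$, and there are at most two of them at each level. The rest of $B$ is covered by two cells of level $J$. It therefore contributes at most $2(n2^{-J}+e_J)\le4L+3e_{J+1}$ to $|N(B)-\mu(B)|$. As $J+1\ge q_0$ and $L\le nu_B$,
\begin{equation}
\label{eq:counts}
|N(B)-\mu(B)|\le4L+5\sum_{q\ge q_0}e_q\le C\sqrt{nLu_B}\,\log(e/u_B)\le C_\beta\sqrt{nL}\,u_B^\beta .
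\end{equation}

\emph{Conclusion.} Both \eqref{eq:T} and \eqref{eq:counts} hold with probability at least $1-e^{-L}\ge1-\delta$. Let $B=[\bal-r,\bal+r]$. By \eqref{eq:counts} and $L\le nu_B$, we have $N(B)\le Cnu_B\log(e/u_B)$. If $N(B)\ge1$, it follows that
\[
N(B)\log\big(en/N(B)\big)\le Cnu_B\log^2(e/u_B).
\]
Indeed, for $N(B)\le nu_B$ this holds because $k\mapsto k\log(en/k)$ increases on $(0,n]$. For $N(B)>nu_B$ it holds because the logarithm on the left is at most $\log(e/u_B)$.

By \eqref{eq:T}, we get $|D_{\bal}(r)|\le C_\beta\sqrt{nL}\,u_B^\beta$, which is also true when $N(B)=0$. Applying \eqref{eq:counts} to the two halves of $B$ yields
\[
\big|\mu\big((\bal,\bal+r]\big)-\mu\big([\bal-r,\bal)\big)\big|\le C_\beta\sqrt{nL}\,u_B^\beta .
\]
For $t>0$, the left-hand side equals $|\sum_id(\sigma_i,t,r)|$ by symmetry. Finally, $u_B\le u(r)$.
\end{proof}

\begin{lemma}
\label{lem:twopoint}
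Let $S$ be a positive random variable independent of $Z$. Suppose that $SZ$ has an absolutely continuous density $g$ with $I=I(g)<\infty$.
\begin{enumerate}
\item[(a)] For $p\ge1$, $K>0$ and $j_n=o(n)$, the left-hand side of \eqref{eq:fail} is at least
\[
\tfrac12\big(1-K\sqrt I\,(\E S^{-p})^{-1/p}\big).
\]
\item[(b)] If $\delta\le1/10$, $4L\le m\le n$ and $\P(S\le h)\ge\min(1,2m/n)$, then
\[
\Err(n,m,\delta)\ge\frac1h\sqrt{\frac L{40\,nI}} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $\Delta>0$, let $\rho=\int\sqrt{g(x-\Delta)g(x+\Delta)}\di x$. Applying the Cauchy--Schwarz inequality to the derivative of $\sqrt{g+\eps}$ and letting $\eps\to0$, we get
\[
2(1-\rho)=\int\Big(\sqrt{g(x+\Delta)}-\sqrt{g(x-\Delta)}\Big)^2\di x\le I\Delta^2 .
\]
Draw the scales as independent copies of $S$, and take $\theta=\pm\Delta$. The sample is then i.i.d.\ with density $g(\cdot\mp\Delta)$. The total variation distance between the two sample laws is at most $\sqrt{1-\rho^{2n}}$; see~\cite[Section~2.4]{tsybakov}. Using the sign of $\hat\theta$ as a test, we obtain, for every estimator and every Borel set $\mathcal S$ of scale vectors,
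\begin{equation}
\label{eq:lecam}
\sup_{\theta\in\R,\ \sigma\in\mathcal S}\P_{\theta,\sigma}(|\hat\theta-\theta|\ge\Delta)\ge\frac{1-\sqrt{1-\rho^{2n}}}2-\P(\sigma\notin\mathcal S).
\end{equation}

(a) Fix $0<B<\E S^{-p}$, and choose $y<\infty$ with $\E\min(S^{-p},y)>B$. We have
\[
M_{p,j_n}(\sigma)^{-p}\ge\frac1n\sum_{i=1}^n\min(\sigma_i^{-p},y)-\frac{y\,j_n}n .
\]
By the law of large numbers, the set $\mathcal S=\{M_{p,j_n}<B^{-1/p}\}$ has probability tending to one. Take $\Delta=KB^{-1/p}/\sqrt n$. Then $1-\rho^{2n}\le2n(1-\rho)\le K^2IB^{-2/p}$. Apply \eqref{eq:lecam}, let $n\to\infty$, and then let $B$ increase to $\E S^{-p}$.

(b) Replacing $S$ by $S/h$ multiplies $I$ by $h^2$, so we may assume $h=1$. Let $\mathcal S=\{\sigma_{(m)}\le1\}$. The number of scales that are at most one either equals $n$, or is binomial with mean at least $2m$. By the Chernoff bound, $\P(\sigma\notin\mathcal S)\le e^{-m/4}\le\delta$.

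Take $\Delta=\sqrt{L/(40nI)}$. Then $\rho\ge1-L/(80n)\ge e^{-L/(40n)}$, and the first term on the right of \eqref{eq:lecam} is at least $\rho^{2n}/4\ge e^{-L/20}/4$. This exceeds $2\delta=2e^{1-L}$, because $\frac{19}{20}L\ge\frac{19}{20}(1+\log10)>1+\log8$. The right-hand side of \eqref{eq:lecam} is therefore larger than $\delta$, and $\Err(n,m,\delta)\ge\Delta$.
\end{proof}

\paragraph{Proof of Corollary \ref{cor:main}}
\begin{proof}
Exponents below $p_f$ are attainable by Theorem~\ref{thm:upper}(b). For $\delta=1/4$, the index $j$ in \eqref{eq:attain} is $o(n)$, so Theorem~\ref{thm:lower}(a) excludes all $p\ge p_f$.

Under \eqref{eq:S}, the two-sided bound follows from Theorems~\ref{thm:upper}(a) and~\ref{thm:lower}(b). We take $K\ge4$, which ensures $m\ge4L$. For the last assertion, note that $n^{-1/2}(n/m)^{1/p_f}=(n^{1-p_f/2}/m)^{1/p_f}$. The upper bound then gives sufficiency. Theorem~\ref{thm:lower}(b) gives necessity, the values $m<4L$ being covered because $\Err$ is non-increasing in $m$.
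\end{proof}

\paragraph{Proof of Proposition \ref{prop:examples}}
\begin{proof}
(a) On $(0,\infty)$, the function $-f'$ is non-negative and has integral $f(0)>0$. So $\Lambda$ is positive.

(b) We have $(1+a)f_a'(y)=(2-a-y^2)\,y\,\varphi(y)$. An integration by parts gives $\int_0^\infty y^{3-\gamma}\varphi(y)\di y=(2-\gamma)\int_0^\infty y^{1-\gamma}\varphi(y)\di y$. Hence
\[
\Lambda(\gamma)=\frac{a-\gamma}{1+a}\int_0^\infty y^{1-\gamma}\varphi(y)\di y ,
\]
whose only zero is the simple zero $\gamma=a$.

(c) Let $b\ge2$. The density is $f(y)=e^{-b^2/2}\varphi(y)\cosh(by)$, so $f'(y)$ has the sign of $b\tanh(by)-y$. It is therefore positive on $(0,y_0)$ and negative on $(y_0,\infty)$, for some $y_0>1$. It follows that
\[
\frac{\mathrm d}{\mathrm d\gamma}\big(y_0^\gamma\Lambda(\gamma)\big)=\int_0^\infty\Big(\frac y{y_0}\Big)^{-\gamma}\log\Big(\frac y{y_0}\Big)f'(y)\di y<0 ,
\]
so any zero of $\Lambda$ is simple.

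Fix $\gamma\in(0,1/2)$. We have $f\ge f(0)=\varphi(b)$ on $[0,1]$ and $\int_{b-1}^{b+1}f\ge1/3$. Integrating by parts,
\[
\Lambda(\gamma)=\gamma\int_0^\infty\frac{f(0)-f(y)}{y^{1+\gamma}}\di y\le\varphi(b)-\frac\gamma{3(b+1)^{1+\gamma}} .
\]
This is negative for large $b$, and then $\gamma_f<\gamma$. Since $\gamma$ was arbitrary, $p_f\to1$.
\end{proof}

\end{document}
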